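# TWO THEOREMS ON THE DEPTH OF CLEFT REQUIRED BY A SELF-REINFORCING PERCEPTRON

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A perceptron which reinforces its own responses, without decay, is of Class C if it ends by giving the same response to every stimulus. We ask how deep a cleft the distribution of stimuli must have before this outcome can be avoided. The stimuli fill a compact convex set, and the depth is the factor by which their density departs from a log-concave one.

For linear A-units whose signals have correlations at least $r$, where $0<r<1$, the critical depth is exactly $2(1+r)/(1-r)$. Below it, every initial state degenerates with probability one, in any number of dimensions. Above it, there are environments in which a taught dichotomy is retained forever with probability near one. For sufficiently many rectifying units with Gaussian random connections, viewing nonnegative images, a depth of $7/6$ forces degeneration, and any depth above $4\pi/(\pi+2)$ permits retention in a suitable environment. Both statements hold with high probability over the connections.

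---

## 1. CONTINUOUS VS. DIVIDED ENVIRONMENTS

In the discussion of Rosenblatt's paper on statistical separability *(ref. 15)*, Newman asked what a perceptron makes of a shape which changes gradually into another. Rosenblatt answered that this depends on the frequency of the intermediate shapes. He left open how pronounced the cleft between two modes must be for reliable discrimination.

That exchange concerned machines designed to discriminate. For the simplest machine, whose values grow without bound, the matter seemed settled. Rosenblatt's first theorem predicted degeneration to a single response whatever the stimulus classes, and he expected that even a taught machine would lose what it had learned. His Appendix confirms the prediction when the generalization coefficients are positive and the values start at zero, since the first response then decides all the others. It refutes the prediction for the gamma system, which has negative coefficients.

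Neither argument covers a machine with positive coefficients which already holds a dichotomy. We therefore put the question of the cleft to this machine. *How far from having a single mode must the environment be before any initial state can escape degeneration?*

## 2. THE IMPORTANCE OF THE CLEFT FOR SELF-TAUGHT SYSTEMS

Self-instruction in the perceptron was taken up early by Glushkov *(ref. 7)*, and is now studied under the name of self-training. The closest analysis is that of Oymak and Gulcu *(ref. 13)*. They treat a batch form of our reinforcement rule on symmetric Gaussian mixtures, and also show the benefit of a margin between classes. Chen, Wei, Kumar and Ma *(ref. 3)* and Frei, Zou, Chen and Gu *(ref. 6)* prove that self-training succeeds for suitable well separated mixtures. These works give sufficient conditions for success in specified models. Here we obtain a necessary condition, with its exact constant for linear units, and we assume no mixture structure or symmetry.

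There is an analogy with the theorem of Casten and Holland *(ref. 2)* and Matano *(ref. 11)*, by which a scalar reaction-diffusion equation with Neumann conditions has no stable pattern in a convex region. Our system is nonlocal and random, and needs a different argument. Its geometric ingredients are an isoperimetric inequality of Lovász and Vempala *(ref. 10)* and Birkhoff's contraction coefficient *(ref. 1)*.

The usual theorem on avoidance of unstable points *(ref. 14)* assumes a smooth mean motion and treats one equilibrium at a time. We instead use an idea from Hirsch's theory of monotone systems *(ref. 8)*: an ordered family of initial states can contain only a few exceptional members.

## 3. ORGANIZATION OF THE PERCEPTRON AND ITS ENVIRONMENT

The stimuli form a compact convex set $\Omega\subset\mathbb R^n$ of positive dimension, with relative interior $\Omega^\circ$. Densities are taken on the affine hull of $\Omega$, and all sets and functions are Borel. Stimuli $X_1,X_2,\dots$ are drawn independently from a probability measure $\mu$. The environment has *depth at most* $\lambda$ if

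$$\mu=hp,\qquad 1\le h\le\lambda,$$

where $p$ is a finite measure on $\Omega$ with a log-concave density, positive on $\Omega^\circ$. For example, a level density with a trough of half its height has depth at most 2, however broad the trough.

A stimulus $x$ produces a nonzero vector $\alpha(x)$ of signals in $N$ A-units. We consider both forms of Rosenblatt's continuous transducer. The signal of a *linear* unit is a linear function of $x$, and that of a *rectifying* unit is the positive part of such a function. The generalization coefficient is

$$K(x,y)=\alpha(x)\cdot\alpha(y),$$

and the *correlation* of two stimuli is $K(x,y)/(|\alpha(x)||\alpha(y)|)$.

For a set $A$, let $\rho_A$ be $+1$ on $A$ and $-1$ elsewhere. The state is a vector of values $v_t\in\mathbb R^N$, which develops by the rule

$$u_t(x)=v_t\cdot\alpha(x),\qquad A_t=\{x\in\Omega^\circ:u_t(x)\ge0\},\qquad v_{t+1}=v_t+\rho_{A_t}(X_{t+1})\,\alpha(X_{t+1}). \tag{1}$$

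This is Rosenblatt's first growth function for two source-sets wired alike, $v_t$ being the difference of their values.

A state is *universal* if $u_t>0$ throughout $\Omega$ or $u_t<0$ throughout $\Omega$. When $K>0$, a universal state remains universal. The perceptron is *of Class C* in its environment if, for every $v_0$, the state is almost surely universal from some time on.

## 4. SOME IMPORTANT INEQUALITIES

Write a point on a chord of $\Omega$, with ends $x_0$ and $x_1$, as $x=(1-q)x_0+qx_1$. The *Hilbert distance* $d$ between two points of $\Omega^\circ$ is the absolute difference of their coordinates $\log(q/(1-q))$ on the chord through them. A dot denotes differentiation with respect to this coordinate, so that

$$\dot x=q(x_1-x). \tag{2}$$

In particular, $\alpha$ is Lipschitz with respect to $d$. Let $A^\epsilon$ be the set of points at distance less than $\epsilon$ from $A\subset\Omega^\circ$.

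Let $\Pi$ be a log-concave probability measure with support $\Omega$. Lovász and Vempala *(ref. 10)* proved that any sets $S,S'$ at distance at least $\epsilon>0$ satisfy

$$1-\Pi(S)-\Pi(S')\ge(e^\epsilon-1)\,\Pi(S)\,\Pi(S'). \tag{3}$$

(Their cross-ratio distance is $e^d-1$.)

A function $f$ is *adapted* to $A$ if $0\le f\le1$ on $A$ and $-1\le f\le0$ elsewhere.

**LEMMA 1:** Put $a=\Pi(A)$.

(a) $\Pi(A^\epsilon\setminus A)\ge(1-e^{-\epsilon})\,a(1-a)$.

(b) Let $G=L_1/(L_0+L_1)$, where $L_0,L_1$ are nonnegative affine functions on $\Omega$ whose sum is positive on $\Omega^\circ$. If $b<b'$, and both $\Pi(G\le b)$ and $\Pi(G\ge b')$ are at least $s>0$, then $b'-b\le1-2s$.

(c) Let $0\le\gamma\le1$, and let $g$ be a bounded function whose quantile function $Q$ under $\Pi$ satisfies

$$Q(1-s)-Q(s)\le\max(\gamma,1-2s)\qquad(0<s<\tfrac12).$$

If $f$ is adapted to $A$ and $\int f\,d\Pi=0$, then

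$$\Big|\int gf\,d\Pi\Big|\le(1+\gamma^2)\,a(1-a),\qquad \int|f|\,d\Pi\le4a(1-a).$$

*Proof.* (a) With $m=\Pi(A^\epsilon\setminus A)$, inequality (3) gives $m\ge(e^\epsilon-1)a(1-a-m)$. Hence $e^\epsilon m\ge(e^\epsilon-1)a(1-a)$.

(b) Since $G$ is not constant, neither $L_i$ vanishes in $\Omega^\circ$, and $0<b<b'<1$. By (2), each $\dot L_i/L_i$ lies in $[-q,1-q]$. Thus $\log(L_1/L_0)$ is 1-Lipschitz for $d$. With $\Delta=b'-b$, we have

$$\frac{b'(1-b)}{b(1-b')}=1+\frac{\Delta}{b(1-b')}\ge\Big(\frac{1+\Delta}{1-\Delta}\Big)^2. \tag{4}$$

The distance between $\{G\le b\}$ and $\{G\ge b'\}$ is at least the logarithm of this quantity. Inequality (3) now gives $(1-s)/s\ge(1+\Delta)/(1-\Delta)$, which is the assertion.

(c) The positive and negative parts of $f$ have a common integral $m\le\min(a,1-a)$. This gives the second inequality. The integral of $gf$ is greatest when these parts are placed on the highest and lowest values of $g$, respectively. Therefore

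$$\Big|\int gf\,d\Pi\Big|\le\int_0^m[Q(1-s)-Q(s)]\,ds\le\int_0^m\max(\gamma,1-2s)\,ds.$$

The ratio of the last integral to $\int_0^m(1-2s)\,ds=m(1-m)$ is nondecreasing in $m$, because the ratio of the integrands is nondecreasing. At $m=\frac12$ it equals $1+\gamma^2$. Finally, $m(1-m)\le a(1-a)$. ∎

## 5. THE THEORY OF DEGENERATION AND RETENTION

Suppose the boundary of a response class is displaced by $\epsilon$. The stimuli which change class alter the reinforcement, and this displaces the boundary in turn. The following definition compares the two displacements.

The perceptron has *gain at least* $\Lambda$ over $p$ if

$$2\int_{A^\epsilon\setminus A}K(x,y)\,p(dy)\ \ge\ \Lambda\,(1-e^{-\epsilon})\,\Big|\int\dot K(x,y)f(y)\,p(dy)\Big| \tag{5}$$

whenever $\epsilon>0$, $f$ is adapted to $A$, and

$$\int K(x,y)f(y)\,p(dy)=0. \tag{6}$$

The dot acts on $x$. The requirement is made for every chord meeting $\Omega^\circ$, at all but finitely many of its points $x$.

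**LEMMA 2:** Suppose that $K>0$ on $\Omega\times\Omega$, that $\mu=hp$ with $1\le h\le\lambda$, and that the gain over $p$ is at least $\Lambda>\lambda$. Then the perceptron is of Class C.

*Proof.* We show that two ordered copies of the system must draw apart unless the lower one becomes universal. We then apply this to successive states of a single system. Write $F(A)=\int\rho_A\,\alpha\,d\mu$, and note that $K$ lies between positive constants.

*Step 1. The gain near equilibrium.* There are constants $\eta,c>0$ and $\kappa>1$, depending only on the perceptron and the environment, with the following property. Suppose that $|w-F(A)|\le\eta$, that $w\cdot\alpha(x)=0$ at some $x\in\Omega^\circ$, and that $0<\epsilon\le\eta$. Then

$$\mu(A^\epsilon\setminus A)\ge c\,\epsilon, \tag{7}$$

and, whenever $0<d(x,x')\le\eta$,

$$\frac2\epsilon\int_{A^\epsilon\setminus A}K(x',y)\,\mu(dy)\ \ge\ \kappa\,\frac{|w\cdot\alpha(x')|}{d(x,x')}. \tag{8}$$

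To see this, let $z$ lie on the segment from $x$ to $x'$. Then

$$\int K(z,y)\rho_A(y)\,\mu(dy)=F(A)\cdot\alpha(z)=O(\eta).$$

For small $\eta$, both $A$ and its complement therefore have measure bounded below. Lemma 1(a), applied to $p$ normalized, gives (7) with $c$ independent of small $\eta$. The left side of (8), which we call $P$, is consequently bounded below as well.

Multiply $\rho_Ah/\lambda$ by a suitable factor $1-O(\eta)$ on whichever of $A$ and its complement contributes more to the last integral. This gives an adapted $f$ satisfying (6) at $z$. By (5), except at finitely many $z$,

$$|w\cdot\dot\alpha(z)|\le\frac\lambda\Lambda\,\frac{2}{1-e^{-\epsilon}}\int_{A^\epsilon\setminus A}K(z,y)\,p(dy)+O(\eta)\le\Big(\frac\lambda\Lambda+O(\eta)\Big)P.$$

Here we used $p\le\mu$ and $K(z,y)\le(1+O(\eta))K(x',y)$. Taking $\eta$ small and integrating along the segment proves (8).

*Step 2. The system is usually near equilibrium.* For $t\ge1$ put $w_t=v_t/t$ and $F_t=F(A_t)$. These vectors are bounded, and

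$$w_{t+1}-w_t=\frac{F_t-w_t+\xi_{t+1}}{t+1}, \tag{9}$$

where the $\xi_t$ are bounded martingale differences. Let

$$\Psi(w)=\int|w\cdot\alpha|\,d\mu-\tfrac12|w|^2.$$

The integral is at least $w\cdot F_t$, with equality at $w=w_t$. Hence

$$\Psi(w_{t+1})-\Psi(w_t)\ge(F_t-w_t)\cdot(w_{t+1}-w_t)-O(t^{-2}).$$

Taking expectations and summing shows that $\sum|F_t-w_t|^2/(t+1)<\infty$ almost surely. Kronecker's lemma and Schwarz's inequality then give $\sum_{1\le k<t}|F_k-w_k|=o(t)$.

The series $\sum\xi_t/t$ converges almost surely. By (9), it follows that $\max_{\sigma t\le k\le t}|w_k-w_t|\to0$ for each $\sigma\in(0,1)$. Call an index $k<t$ *good for* $t$ if $|F_k-w_t|\le\eta$. We have shown that, almost surely, all but $o(t)$ indices are good for $t$.

*Step 3. Ordered copies draw apart.* Present the same stimuli to two copies whose initial signals satisfy $u_0<u_0'$ on $\Omega$. By induction $A_t\subset A_t'$ and, with $B_k=A_k'\setminus A_k$,

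$$u_t'(x)-u_t(x)=u_0'(x)-u_0(x)+2\sum_{k<t}1_{B_k}(X_{k+1})K(x,X_{k+1}). \tag{10}$$

We claim that, almost surely on the event that the lower copy never becomes universal,

$$\liminf_{t\to\infty}\frac1t\sum_{k<t}\mu(B_k)\ge c\,\eta. \tag{11}$$

On that event every $u_t$ has a zero in $\Omega^\circ$, since otherwise the next state would be universal. Step 1 therefore applies with $w=w_t$ and $A=A_k$ whenever $k$ is good for $t$.

Let $\epsilon_k$ be the smaller of $\eta$ and the distance from $A_k$ to $\Omega^\circ\setminus A_k'$, the distance to an empty set being infinite. Then $B_k\supset A_k^{\epsilon_k}\setminus A_k$.

On $A_k$ we have $u_k'\ge\min(u_0'-u_0)>0$, and $u_k'$ has Lipschitz constant $O(k+1)$. Thus $\epsilon_k\ge c'/(k+1)$ for some $c'>0$. By (7), the sums $\sum_{t/2\le k<t}\mu(B_k)$ are eventually bounded away from zero. Hence $\sum\mu(B_k)=\infty$.

The martingale differences $1_{B_k}(X_{k+1})\alpha(X_{k+1})-\int_{B_k}\alpha\,d\mu$ have conditional variances $O(\mu(B_k))$. By the strong law for martingales, their sum over $k<t$ is $o(\sum_{k<t}\mu(B_k))$. Since $K$ is bounded below, (10) gives, uniformly in $x'$,

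$$u_t'(x')-u_t(x')\ge(1-o(1))\sum_{k<t}2\int_{B_k}K(x',y)\,\mu(dy). \tag{12}$$

Now suppose that $x\in A_t$, $x'\in\Omega^\circ\setminus A_t'$ and $d(x,x')<\eta$. Then $u_t(x')<u_t'(x')<0$. Moving $x$ towards $x'$, which only shortens the distance, we may assume that $u_t(x)=0$. By (12) and (8),

$$t\,|w_t\cdot\alpha(x')|>u_t'(x')-u_t(x')\ge(\kappa-o(1))\,\frac{|w_t\cdot\alpha(x')|}{d(x,x')}\sum_{k\text{ good for }t}\epsilon_k .$$

Cancelling $|w_t\cdot\alpha(x')|$ gives a lower bound for $d(x,x')$. Choose $\sigma>0$ and $\kappa'$ with $1<\kappa'<\kappa(1-\sigma)$. For all large $t$ we obtain

$$\epsilon_t\ge\min\Big(\eta,\ \kappa'\min_{\sigma t\le k<t}\epsilon_k\Big).$$

By induction, $\epsilon_t$ is bounded away from zero. Its lower limit $l>0$ satisfies $l\ge\min(\eta,\kappa'l)$, so $l=\eta$. Inequality (7) now proves (11).

*Step 4. No state escapes.* Let $\chi(v)$ be the probability of never becoming universal when starting from $v$. Consider a chain of states $v^1,\dots,v^{J+1}$ whose signals increase strictly, at every point of $\Omega$, from each state to the next. Run them all on the same stimuli.

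At each time, the sets $B_k$ belonging to the $J$ consecutive pairs are disjoint. By (11), at most $1/(c\eta)$ of the first $J$ copies can fail to become universal. Taking expectations,

$$\chi(v^1)+\dots+\chi(v^J)\le 1/(c\eta). \tag{13}$$

Fix $J>2/(c\eta)$, and return to a single system. At any time one response class has probability at least $\frac12$, and a stimulus drawn from that class can only enlarge it. The next $J$ responses therefore agree with conditional probability at least $2^{-J}$. Such runs almost surely occur infinitely often.

Since $K>0$, the $J+1$ states of each run form a chain, in forward or reverse order. By (13), each run contains a state with $\chi<\frac12$. But by Lévy's zero-one law, $\chi(v_t)\to1$ almost surely on the event of never becoming universal. That event must have probability zero. ∎

For the opposite conclusion we use a condition of the kind that Morris *(ref. 12)* calls cohesion. Let $S_1,S_2$ be disjoint nonempty compact sets of stimuli. Starting from zero values, let a teacher force the sign in (1) for $T$ random stimuli, using $+1$ on $S_1$, $-1$ on $S_2$, and either sign elsewhere. The system is then left to itself. We say that it *retains* the dichotomy if the probability that its signal is ever afterwards positive on $S_1$ and negative on $S_2$ tends to one as $T\to\infty$. Such a system is not of Class C.

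**LEMMA 3:** If $K>0$, the dichotomy is retained provided that

$$\int\rho_{S_i}(y)K(x,y)\,\mu(dy)>0\qquad(x\in S_i,\ i=1,2). \tag{14}$$

*Proof.* Number all the stimuli, taught and untaught, as $Y_1,Y_2,\dots$. By the strong law in $\mathbb R^N$ and compactness, with probability tending to one we have

$$\sum_{k\le j}\rho_{S_i}(Y_k)K(x,Y_k)>0\qquad\text{for all } j\ge T,\ x\in S_i,\ i=1,2.$$

As long as the responses on $S_1\cup S_2$ have been correct, the sign used for $Y_k$ lies between $\rho_{S_1}(Y_k)$ and $-\rho_{S_2}(Y_k)$. The displayed inequalities then make the signal positive on $S_1$ and negative on $S_2$. The assertion follows by induction on $j$. ∎

## 6. THE CRITICAL DEPTH THEOREM

**THEOREM 1:**

Let $0<r<1$, and put

$$\lambda^*(r)=2\,\frac{1+r}{1-r}.$$

(a) A perceptron with linear A-units is of Class C in every environment which has all correlations at least $r$ and depth at most $\lambda$, where $\lambda<\lambda^*(r)$.

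(b) For every $\lambda>\lambda^*(r)$, there is a perceptron with two linear A-units which retains a dichotomy in an environment with all correlations at least $r$ and depth at most $\lambda$. The cleft may be taken arbitrarily narrow.

**COROLLARY:**

A linear perceptron whose correlations are all positive is of Class C in every environment of depth at most 2. No larger number has this property.

The corollary follows because positive correlations have a positive minimum on a compact set, and $\lambda^*(r)$ decreases to 2 as $r\to0$.

To prove (a) it is enough, by Lemma 2, to show that the gain is at least $\lambda^*(r)$. Fix a point $x$ on a chord. Since $K$ is bilinear, (2) gives

$$\frac{\dot K(x,y)}{K(x,y)}=G(y)-q,\qquad G(y)=\frac{qK(x_1,y)}{(1-q)K(x_0,y)+qK(x_1,y)}.$$

Let $b$ and $b'$ be the least and greatest values of $G$ on $\Omega$, attained at $y$ and $y'$. Then

$$\frac{b'(1-b)}{b(1-b')}=\frac{K(x_1,y')\,K(x_0,y)}{K(x_0,y')\,K(x_1,y)}\le\frac1{r^2},$$

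because the lengths of the four signal vectors cancel. By (4),

$$\Delta=b'-b\le\frac{1-r}{1+r}.$$

This is Birkhoff's coefficient for a cross-ratio of $r^{-2}$. If $\Delta=0$, condition (6) makes the right side of (5) vanish, so we suppose that $\Delta>0$.

Put $Z=\int K(x,y)\,p(dy)$ and $\Pi(dy)=K(x,y)\,p(dy)/Z$. The measure $\Pi$ is log-concave, because $K(x,\cdot)$ is positive and linear. The function $g=(G-b)/\Delta$ has the form required in Lemma 1(b), with

$$L_1=(G-b)K(x,\cdot),\qquad L_0=(b'-G)K(x,\cdot).$$

It therefore satisfies the hypothesis of Lemma 1(c) with $\gamma=0$. Condition (6) says that $\int f\,d\Pi=0$. Hence, with $a=\Pi(A)$,

$$\Big|\int\dot Kf\,dp\Big|=Z\Delta\,\Big|\int gf\,d\Pi\Big|\le Z\Delta\,a(1-a).$$

By Lemma 1(a), the left side of (5) is at least $2Z(1-e^{-\epsilon})a(1-a)$. The gain is thus at least $2/\Delta\ge\lambda^*(r)$, and (a) is proved.

For (b), take $\alpha(x)=x$, and let one pattern fade into another:

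$$x(z)=\frac{1}{\sqrt2}\,(1-\beta z,\ 1+\beta z),\qquad -1\le z\le1,\qquad \beta^2=\frac{1-r}{1+r}. \tag{15}$$

In terms of the parameter, $K(z,y)=1+\beta^2zy$. The least correlation, which occurs between the two ends, is $r$. Let the density be proportional to 1 for $|z|<\zeta$ and to $\lambda$ elsewhere. Put $S_1=[\zeta,1]$ and $S_2=[-1,-\zeta]$. For $z\in S_1$, the integral (14) is a positive multiple of

$$\lambda\int_\zeta^1[K(z,y)-K(z,-y)]\,dy-\int_{-\zeta}^{\zeta}K(z,y)\,dy. \tag{16}$$

This equals $\lambda\beta^2z(1-\zeta^2)-2\zeta$. Since $\lambda\beta^2>2$, it is positive on $S_1$ for every sufficiently small $\zeta$. The case of $S_2$ is symmetric, and Lemma 3 completes the proof. ∎

## 7. THE RECTIFIER THEOREM

Rosenblatt's corollary concerned random connections, and he recommended eliminating negative signals. Accordingly, let

$$\alpha_i(x)=\sqrt{2/N}\,\max(\omega_i\cdot x,\,0),$$

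where $\omega_1,\dots,\omega_N$ are independent standard Gaussian vectors in $\mathbb R^n$. An *environment of images* is one whose stimuli are nonzero and have nonnegative coordinates. Two images may be entirely disjoint.

**THEOREM 2:**

(a) There are absolute constants $C_0,c_0>0$ with the following property. If $N\ge C_0n$, then with probability at least $1-e^{-c_0n}$ over the connections, this perceptron is of Class C simultaneously in all environments of images of depth at most $7/6$.

(b) For $n\ge2$ and every $\lambda>4\pi/(\pi+2)=2.444\ldots$, there is an environment of images of depth at most $\lambda$ in which this perceptron retains a dichotomy, with probability over the connections tending to one as $N\to\infty$.

**COROLLARY:**

For the number of units and with the probability given in (a), Rosenblatt's prediction of degeneration holds from every initial state, for every log-concave distribution on a compact convex set of nonzero nonnegative images.

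The difficulty in (a) is that $K(x,\cdot)\,p$ need no longer be log-concave. We will estimate $K$ and its derivative, and then reduce (5) to segments, on which $K$ is comparable to an affine function.

*The generalization coefficient.* Put

$$M(x,y)=\frac2N\sum_i1[\omega_i\cdot x>0,\ \omega_i\cdot y>0]\ \omega_i\omega_i^{\mathsf T}.$$

Then $K=x\cdot My$, and $\dot K=\dot x\cdot My$ at all but finitely many points of a chord.

We use Theorem 3.2 of Daskalakis, Rohatgi and Zampetakis *(ref. 5)*, which concerns the weight distribution condition of Hand and Voroninski. For each small $\delta>0$ there is a $C(\delta)$ such that, if $N\ge C(\delta)n$, then with probability at least $1-e^{-c_0n}$,

$$\|M(x,y)-EM(x,y)\|\le\delta\qquad\text{for all nonzero }x,y.$$

Assume this event. The constants in $O(\delta)$ below are absolute.

If $\theta$ is the angle between $x$ and $y$, the standard Gaussian formula *(ref. 4)* and its gradient in $x$ are

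$$K_\infty(x,y):=EK=\frac{|x||y|}{\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big),\qquad (EM)y=\Big(1-\frac\theta\pi\Big)y+\frac{|y|\sin\theta}{\pi|x|}\,x. \tag{17}$$

For images, $\theta\le\pi/2$. As a function of $\cos\theta$, the bracket in the first formula has derivative $\pi-\theta$, and so is convex. Its tangent at 0 and its chord over $[0,1]$ give

$$|x||y|+\frac\pi2\,x\cdot y\ \le\ \pi K_\infty\ \le\ |x||y|+(\pi-1)\,x\cdot y.$$

In particular, $K=(1+O(\delta))K_\infty>0$ for small $\delta$. For images we also have $|y|+|y'|\le\sqrt2\,|y+y'|$. Since $\pi-1<\sqrt2\,\pi/2$, it follows that

$$K(x,y)+K(x,y')\le D\,K(x,y+y'),\qquad D=\sqrt2+O(\delta). \tag{18}$$

*The derivative.* Fix $x$ on a chord. The function $x\cdot y$ is nonnegative on $\Omega$ and positive at $y=x$, hence positive on $\Omega^\circ$. For $y\in\Omega^\circ$ put

$$G(y)=\frac{qx_1\cdot y}{x\cdot y},\qquad G_0=G(x),\qquad \xi=qx_1-G_0x.$$

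Then $G$ has the form required in Lemma 1(b), $\xi$ is perpendicular to $x$, and $\dot x=\xi+(G_0-q)x$. Since $x_0\cdot x_1\ge0$, we have $|qx_1|^2\le G_0|x|^2$, and so

$$|\xi|^2\le G_0(1-G_0)|x|^2.$$

Writing $\tau=\tan\theta$, we obtain from (17)

$$\frac{\dot K}{K}=(G_0-q)+g+O(\delta),\qquad g=\frac{\pi-\theta}{\pi-\theta+\tau}\,(G-G_0). \tag{19}$$

We next show that

$$|g|\le\gamma:=9/20. \tag{20}$$

Since $G-G_0=(\xi\cdot y)/(x\cdot y)$ and $0\le G\le1$,

$$|G-G_0|\le\min\Big(\tau\sqrt{G_0(1-G_0)},\ \max(G_0,1-G_0)\Big).$$

If $\tau\le1$, this gives $|g|\le\pi\tau/(2(\pi+\tau))<0.38$.

If $\tau\ge1$, the minimum is at most $\tau^2/(1+\tau^2)$, for when its second entry exceeds this number, its first does not. Also $\pi-\theta\le3\pi/4<12/5$. Using the tangent bounds $1/\tau\ge1-\tau/4$ and $1/\tau^2\ge(3-\tau)/4$, we find

$$\frac1{|g|}\ge\Big(1+\frac1{\tau^2}\Big)\Big(1+\frac{5\tau}{12}\Big)\ge\frac{13}6+\frac\tau{16}>\frac{20}9 .$$

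This proves (20).

*Reduction to segments.* We use the localization theorem in Klartag's form *(ref. 9, Theorem 1.2)*. Let a finite measure on a bounded open convex set have a smooth positive log-concave density, and let a bounded function have integral zero. Then the measure is a mixture of measures, each a point mass or a log-concave measure on a segment, for almost all of which the function has integral zero. If $\Omega$ is itself a segment, no reduction is needed.

In proving (5), we may assume that $p$ is smooth. Indeed, convolution with a narrow Gaussian, followed by restriction to $\Omega^\circ$, preserves log-concavity and approximates $p$ in total variation. Condition (6) is restored by shrinking the positive or negative part of $f$ by a factor tending to one. Inequality (5) then passes to the limit.

Apply the localization theorem to $K(x,\cdot)f$. By the triangle inequality, it suffices to prove (5) for each component. At a point mass, $f=0$ and there is nothing to prove. We may therefore suppose that $p$ is log-concave on a segment $I\subset\Omega^\circ$ and satisfies (6). We use Lemma 1 with the closure of $I$ in place of $\Omega$. Hilbert distances in $I$ are at least those in $\Omega$, so Lemma 1(a) remains valid for the original set $A^\epsilon$.

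*The gain on a segment.* Let $\ell$ be the affine function which agrees with $K(x,\cdot)$ at the ends of $I$. The function $K(x,\cdot)$ is convex and positively homogeneous, so (18) gives $\ell/D\le K\le\ell$. Put

$$Z=\int\ell\,dp,\qquad \Pi=\ell p/Z,\qquad \tilde f=fK/\ell,\qquad a=\Pi(A).$$

Then $\Pi$ is log-concave, $\tilde f$ is adapted to $A$, and $\int\tilde f\,d\Pi=0$.

Let $Q$ be the quantile function of $g$ under $\Pi$, and let $0<s<\frac12$. If $Q(s)\ge0$ or $Q(1-s)\le0$, then (20) gives $Q(1-s)-Q(s)\le\gamma$. Otherwise, since $g$ lies between 0 and $G-G_0$,

$$\{g\le Q(s)\}\subset\{G\le G_0+Q(s)\},\qquad \{g\ge Q(1-s)\}\subset\{G\ge G_0+Q(1-s)\}.$$

Lemma 1(b) then gives $Q(1-s)-Q(s)\le1-2s$. Thus Lemma 1(c) applies, and by (19),

$$\Big|\int\dot Kf\,dp\Big|=Z\,\Big|\int\frac{\dot K}{K}\,\tilde f\,d\Pi\Big|\le Z\,(1+\gamma^2+O(\delta))\,a(1-a).$$

By Lemma 1(a), the left side of (5) is at least $2Z(1-e^{-\epsilon})a(1-a)/D$. The gain is therefore at least

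$$\frac{\sqrt2}{1+(9/20)^2}-O(\delta)=1.176\ldots-O(\delta).$$

For a small absolute $\delta$ this exceeds $7/6$. The event assumed for the connections does not depend on the environment, so Lemma 2 proves (a).

For (b), use the environment (15) with $\beta=1$, on two retinal points, and the same density and sets $S_i$ as before. Put

$$H(z)=\int_0^1[K_\infty(z,y)-K_\infty(z,-y)]\,dy.$$

The integrand is $O(z)$. It is positive for $z,y>0$, since the bracket in (17) decreases with the angle. By (17),

$$H'(0)=2\int_0^1\Big(1-\frac{\arctan y}{\pi}\Big)y\,dy=\frac12+\frac1\pi .$$

The hypothesis on $\lambda$ thus says that $\lambda H'(0)>2$.

For $|y|\le\zeta\le z$ we have $K_\infty(z,y)=1+O(z)$. Expression (16), formed with $K_\infty$, is therefore at least

$$\lambda H(z)-2\zeta-O(\zeta z).$$

Choose $z_0,c_1>0$ so that $\lambda H(z)\ge(2+c_1)z$ for $z\le z_0$. On $[z_0,1]$, the function $H$ has a positive minimum. Hence, for small $\zeta$, the expression is positive throughout $[\zeta,1]$.

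By the uniform law of large numbers, $K\to K_\infty$ uniformly on this environment as $N\to\infty$. Thus $K>0$ and (14) both hold with probability tending to one. Lemma 3 completes the proof. ∎

## 8. SIGNIFICANCE OF THE CRITICAL DEPTH

Two modes are not enough to preserve a dichotomy. Consider an equal mixture of two Gaussian distributions with identity covariance and means three units apart. Filling its trough along the line of the means gives a log-concave density, so its depth is at most $\max_z e^{-z^2/2}\cosh(3z/2)\approx1.56$. Restrict this mixture to any compact convex body on which the correlations are positive. A linear perceptron will then lose every dichotomy, however long it was taught. Greater similarity among the stimuli raises the requirement sharply: the critical depth is 6 at $r=0.5$, and 38 at $r=0.9$. Breadth cannot make up for insufficient depth, although a deep cleft does not by itself guarantee retention.

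Some condition on the sign of the correlations is needed, as Rosenblatt anticipated. For $-1<r<0$, formula (15) has $\beta>1$. Give $z$ an exponential density so steep that its mean $\bar z$ exceeds $\beta^{-2}$. If the state were universal from some time on, $v_t/t$ would converge to $\pm x(\bar z)$. But the corresponding signal, $\pm(1+\beta^2\bar zz)$, takes both signs. This perceptron is therefore not of Class C, although its environment has no cleft at all.

Several matters remain open. We have not treated the borderline depth $\lambda=\lambda^*(r)$, or linear units with $r=0$, and we give no estimate of the waiting time to degeneration. The exact constant for rectifying units is not determined; Theorem 2 only places it between $7/6$ and $4\pi/(\pi+2)$. On-or-off units and the growth functions with decay are outside the scope of both theorems.
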